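\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}
\title{A Short Stability Proof for the Inexact Generalized Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le, Mordukhovich and Th\'era proved that the Inexact Generalized Proximal
Point Algorithm (IGPPA), applied to a regularization of a nonmonotone
inclusion, is stable under nondiminishing errors. We derive their theorem
from two applications of the inequality $\|b\|\le\|b+c\|$, which holds when
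$\langle b,c\rangle\ge0$. The proof compares consecutive iterates and needs
no auxiliary result. It also removes the assumption that the regularized
inclusion has a solution.
\end{abstract}

{\bf Keywords.} Inexact proximal point methods, monotone pairs, bounded
errors, Tikhonov regularization, R-continuity

{\bf AMS Subject Classification.} 65K05, 65K10, 47H05, 49J53

\section{Introduction and Motivation}

Optimality conditions and variational inequalities in a real Hilbert space
$\cH$ lead to inclusions
\begin{equation}\label{main}
0\in F(x),\qquad F:\cH\rightrightarrows\cH .
\end{equation}
We write $S$ for the solution set of \eqref{main}. The proximal point
algorithm \cite{Roc} is the standard method for maximally monotone $F$. Le,
Dao and Th\'era \cite{LDT} extended it to operators that only form a
{\it monotone pair} with some mapping $v:\cH\to\cH$. Their method is
\[
(\textbf{GPPA}):\qquad x_0\in\cH,\qquad
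x_{k+1}\in J^v_{\gamma F}(x_k),\quad k\ge0,
\]
where $\gamma>0$ and $J^v_{\gamma F}:=(\gamma F+v)^{-1}\circ v$ is the
{\it warped resolvent} \cite{BuiC}.

Proximal methods whose errors are bounded but need not vanish were studied by
Zaslavski \cite{Zas} and, by means of Tikhonov regularization, by Le,
Mordukhovich and Th\'era \cite{LMT1}. In \cite{LMT2} the latter authors
turned to monotone pairs and considered, for $\epsilon,\delta>0$, the scheme
\[
(\textbf{IGPPA}):\qquad x_0\in\cH,\qquad
x_{k+1}\in J^v_{\gamma(F+\epsilon v)}(x_k)+y_{k+1},\quad
\|y_{k+1}\|\le\delta,\quad k\ge0 .
\]
Their main result \cite[Theorem~4]{LMT2} assumes that $(F,v)$ is monotone,
that $v$ is $L$-Lipschitz, that $F^{-1}$ is R-continuous at $0$ with modulus
function $\rho$, and that both $F$ and $F+\epsilon v$ have zeros. For
sufficiently small $\epsilon$ and $\delta=\epsilon^2$, it asserts that
\begin{equation}\label{goal}
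\limsup_{k\to\infty}d(x_k,S)\le\epsilon^2+\rho(r_\epsilon),
\end{equation}
where
\begin{equation}\label{reps}
r_\epsilon:=\frac{L\epsilon^2+4L\epsilon/\gamma}{\gamma}
+\epsilon\Big(\frac{2L\epsilon}{\gamma}+a\Big),
\qquad a:=\inf_{p\in S}\|v(p)\| .
\end{equation}

The proof in \cite{LMT2}, which is the only one we know of, is built around a
zero $x^*$ of $F+\epsilon v$. It shows that the regularized pair is
adaptively strongly monotone, perturbs a linear convergence theorem for such
pairs, and bounds $\|v(x^*)\|$ in a separate lemma. It then converts the
distance to $v(x^*)$ into bounds on three further quantities, which together
control an element of the range of $F$. The earlier argument for $v=Id$
\cite[Theorem~3]{LMT1} also rests on $x^*$. It avoids the conversion by
estimating $\|x_k-x^*\|$ itself, but this is not possible for a general $v$,
which need not be injective.

Our {\it goal} is a simpler proof of \eqref{goal}, and we obtain it by
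leaving out $x^*$. Monotonicity between two consecutive iterates shows that
the steps become short. Monotonicity between an iterate and a point of $S$
shows that a short step has a small residual. Each of these facts takes one
displayed line, and R-continuity finishes the proof. The resulting
Theorem~\ref{stab} contains \cite[Theorem~4]{LMT2} and does not require
$F+\epsilon v$ to have a zero.

The tools are classical. The norm form of monotonicity goes back to Kato
\cite{Kato}, and for pairs it amounts to the nonexpansiveness of the
transformed resolvent in \cite{LDT}. Comparing consecutive iterates is the
usual way to show that exact proximal steps do not grow; see \cite{BL} and
\cite[Remark~1(iv)]{LMT1}. It is also standard in proofs of asymptotic
regularity for Halpern-type iterations; see, e.g., \cite{Leu}, and \cite{DL}
for inexact schemes. Our residual estimate is a perturbed form of the familiar
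norm bound for Tikhonov solutions, which appears for pairs as
\cite[Lemma~3]{LMT2}. The contribution here is the observation that these two
comparisons, made directly on the iterates, already give the whole theorem.
None of the cited results is used in the proofs.

Section~\ref{s2} fixes the terminology. Section~\ref{s3} reproves the other
new theorem of \cite{LMT2}, on the exact algorithm. Section~\ref{s4}, which is
independent of Section~\ref{s3}, contains the stability proof, and
Section~\ref{s5} closes the paper.

\section{Preliminaries}\label{s2}

For $F:\cH\rightrightarrows\cH$ we put $\gra F:=\{(x,w)\mid w\in F(x)\}$,
$F^{-1}(w):=\{x\mid w\in F(x)\}$ and $S=\zer F:=F^{-1}(0)$. The distance from
$x$ to $S$ is denoted by $d(x,S)$, and the closed unit ball by $\mathbb B$.

\begin{definition}[\cite{ACL,LMT2}]
Let $v:\cH\to\cH$, and consider the condition
\[
\langle w-w',v(x)-v(x')\rangle\ge\alpha\|v(x)-v(x')\|^2
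\quad\text{for all }(x,w),(x',w')\in\gra F .
\]
The pair $(F,v)$ is {\sc monotone} if this holds with $\alpha=0$, and
{\sc $\alpha$-adaptively strongly monotone} if it holds with a given
$\alpha>0$.
\end{definition}

\begin{definition}[\cite{Le,LMT2}]
Let $S\ne\varnothing$, let $\sigma\in(0,\infty]$, and let
$\rho:[0,\infty)\to[0,\infty)$ be nondecreasing with
$\lim_{r\downarrow0}\rho(r)=\rho(0)=0$. The mapping $F^{-1}$ is
{\sc R-continuous} at $0$, with modulus function $\rho$ and radius $\sigma$,
if $F^{-1}(w)\subset S+\rho(\|w\|)\mathbb B$ whenever $\|w\|\le\sigma$. It is
{\sc R-Lipschitz continuous} at $0$ if one can take $\rho(r)=\ell r$ for some
$\ell>0$.
\end{definition}

We use R-continuity only through the immediate consequence
\begin{equation}\label{rc}
w\in F(u),\quad \|w\|\le r\le\sigma
\qquad\Longrightarrow\qquad d(u,S)\le\rho(r).
\end{equation}

The relation $u\in J^v_{\gamma G}(x)$ means that $v(x)\in v(u)+\gamma G(u)$.
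Such a point $u$ exists for every $x$ when $\ran v\subset\ran(\gamma G+v)$.
The theorems below apply to every sequence that satisfies the recursion in
question, so we do not list this range condition among their hypotheses.

\section{Linear Convergence of \textbf{(GPPA)}}\label{s3}

The next statement is \cite[Theorem~2]{LMT2}. We include it for completeness,
with the computation of that paper condensed to the expansion of one square.

\begin{theorem}\label{lin}
Let $(F,v)$ be $\alpha$-adaptively strongly monotone, let $p\in S$, and let
$(x_k)$ satisfy \textbf{(GPPA)}.
\begin{itemize}
\item[(a)] For all $k\ge0$,
\[
(1+2\gamma\alpha)\|v(x_{k+1})-v(p)\|^2+\|v(x_{k+1})-v(x_k)\|^2
\le\|v(x_k)-v(p)\|^2 .
\]
In particular,
$\|v(x_{k+1})-v(p)\|^2\le(1+2\gamma\alpha)^{-1}\|v(x_k)-v(p)\|^2$.
\item[(b)] If $F^{-1}$ is R-Lipschitz continuous at $0$, then $d(x_k,S)$
tends to zero at a linear rate.
\end{itemize}
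\end{theorem}

\begin{proof}
Write $v(x_k)-v(x_{k+1})=\gamma w_{k+1}$ with $w_{k+1}\in F(x_{k+1})$, and put
$b:=v(x_{k+1})-v(p)$. Since $0\in F(p)$, we have
$\langle w_{k+1},b\rangle\ge\alpha\|b\|^2$, and so
\[
\|v(x_k)-v(p)\|^2=\|b+\gamma w_{k+1}\|^2
\ge(1+2\gamma\alpha)\|b\|^2+\|\gamma w_{k+1}\|^2 .
\]
This is (a). It gives
$\gamma\|w_{k+1}\|\le(1+2\gamma\alpha)^{-k/2}\|v(x_0)-v(p)\|$. By \eqref{rc},
$d(x_{k+1},S)\le\ell\|w_{k+1}\|$ for all large $k$, which proves (b).
\end{proof}

\section{Stability of \textbf{(IGPPA)}}\label{s4}

Expanding $\|b+c\|^2$ shows that, for $b,c\in\cH$,
\begin{equation}\label{acute}
\langle b,c\rangle\ge0\qquad\Longrightarrow\qquad\|b\|\le\|b+c\| .
\end{equation}
This is the only way in which monotonicity enters the main theorem.

\begin{theorem}\label{stab}
Let $(F,v)$ be monotone, let $v$ be $L$-Lipschitz, and let $S\ne\varnothing$.
Let $(x_k)$ satisfy \textbf{(IGPPA)} with $\gamma,\epsilon,\delta>0$, put
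$u_k:=x_k-y_k$ for $k\ge1$, and define $a$ and $r_\epsilon$ by \eqref{reps}.
\begin{itemize}
\item[(a)] For every $k\ge1$ there is $w_{k+1}\in F(u_{k+1})$ such that
\begin{equation}\label{bound}
\|w_{k+1}\|\le\epsilon a+\frac{L\delta}{\gamma}
+\frac{2L\delta}{\gamma^2\epsilon}
+\frac{\|v(u_2)-v(u_1)\|}{\gamma(1+\gamma\epsilon)^{k-1}} .
\end{equation}
\item[(b)] Let $F^{-1}$ be R-continuous at $0$ with modulus function $\rho$
and radius $\sigma$. If $\delta=\epsilon^2$ and $\epsilon$ is small enough
that $r_\epsilon\le\sigma$, then
\[
d(x_k,S)\le\epsilon^2+\rho(r_\epsilon)\quad\text{for all large }k .
\]
In particular \eqref{goal} holds, and its right-hand side tends to $0$ as
$\epsilon\downarrow0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $t:=\gamma\epsilon$, $z_k:=v(u_k)$, $e_k:=v(x_k)-z_k$ and
$d_k:=\|z_{k+1}-z_k\|$. Then $\|e_k\|\le L\delta$, and the algorithm reads
\begin{equation}\label{it}
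(1+t)z_{k+1}+\gamma w_{k+1}=z_k+e_k
\quad\text{for some }w_{k+1}\in F(u_{k+1}),\qquad k\ge1 .
\end{equation}
For $k\ge2$, monotonicity gives $\langle z_{k+1}-z_k,w_{k+1}-w_k\rangle\ge0$.
By \eqref{acute} and \eqref{it},
\begin{equation}\label{step}
(1+t)d_k\le\|(1+t)(z_{k+1}-z_k)+\gamma(w_{k+1}-w_k)\|\le d_{k-1}+2L\delta .
\end{equation}
For $k\ge1$ and $p\in S$, monotonicity gives
$\langle w_{k+1},z_{k+1}-v(p)\rangle\ge0$. By \eqref{acute} and \eqref{it},
\begin{equation}\label{res}
\gamma\|w_{k+1}\|\le\|\gamma w_{k+1}+t(z_{k+1}-v(p))\|
=\|z_k-z_{k+1}+e_k-tv(p)\| .
\end{equation}
Induction in \eqref{step} yields $d_k\le2L\delta/t+(1+t)^{1-k}d_1$. The
triangle inequality in \eqref{res}, followed by the infimum over $p\in S$,
yields $\gamma\|w_{k+1}\|\le d_k+L\delta+ta$. Together these are
\eqref{bound}.

(b) For $\delta=\epsilon^2$, the first three terms on the right of
\eqref{bound} add up to $r_\epsilon-2L(\epsilon/\gamma^2+\epsilon^2/\gamma)$.
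The last term tends to $0$, and it vanishes if $L=0$. Hence
$\|w_k\|\le r_\epsilon$ for all large $k$, and \eqref{rc} gives
\[
d(x_k,S)\le\|y_k\|+d(u_k,S)\le\epsilon^2+\rho(r_\epsilon).
\]
Finally, $r_\epsilon\to0$ and therefore $\rho(r_\epsilon)\to0$ as
$\epsilon\downarrow0$.
\end{proof}

\begin{remark}
The condition $r_\epsilon\le\sigma$ makes explicit the requirement in
\cite[Theorem~4]{LMT2} that $\epsilon$ be sufficiently small. The proof there
also needs the argument of $\rho$ to lie within the radius. The condition is
void for $\sigma=\infty$, but it cannot be omitted in general. Take $\cH=\R$,
$F(x)=x-1$, $v=Id$, $\sigma=1/20$, $\rho(r)=\min\{r,\sigma\}$, $\epsilon=1/2$
and $y_k=0$. Then $x_k\to2/3$, so $d(x_k,S)\to1/3$, whereas
$\epsilon^2+\rho(r_\epsilon)\le3/10$.
\end{remark}

The hypothesis $\zer(F+\epsilon v)\ne\varnothing$, which we have dropped, does
not follow from the others.

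\begin{example}
On $\cH=\R^2$ let
\[
F(\xi,\eta):=(-\xi,0),\qquad v(\xi,\eta):=\Big(-\xi,\frac1{1+\eta^2}\Big).
\]
The operator $F$ is not monotone. The pair $(F,v)$ is monotone, since the
relevant inner product equals $(\xi-\xi')^2$, and $v$ is $1$-Lipschitz. We
have $S=\{0\}\times\R$ and $d(x,S)=\|F(x)\|$, so $F^{-1}$ is R-continuous at
$0$ with $\rho(r)=r$ and $\sigma=\infty$. Every step of \textbf{(IGPPA)} can
be carried out, because
\[
\ran v=\R\times(0,1]\subset\R\times(0,1+\gamma\epsilon]
=\ran\big(\gamma(F+\epsilon v)+v\big).
\]
Thus Theorem~\ref{stab} applies for every $\epsilon>0$. However, the second
coordinate of $F+\epsilon v$ is always positive, so $F+\epsilon v$ has no
zero.
\end{example}

\section{Concluding Remarks}\label{s5}

The stability of \textbf{(IGPPA)} comes down to the two estimates
\eqref{step} and \eqref{res}. It needs neither a solution of the regularized
problem, nor the convergence theory of the exact method, nor a bound on the
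size of the iterates.

The argument also makes little use of the inner product. Suppose that $\cH$ is
only a normed space, and replace monotonicity by the accretivity condition
\[
\|v(x)-v(x')\|\le\|v(x)-v(x')+\lambda(w-w')\|
\quad\text{for all }\lambda>0,\ (x,w),(x',w')\in\gra F .
\]
The choice $\lambda=\gamma/(1+t)$ gives \eqref{step}. The choice
$\lambda=\gamma/t$ and the triangle inequality give \eqref{res} with a factor
$2$. Hence the residual bound \eqref{bound} remains true in this setting with
its right-hand side doubled.

\end{document}
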